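# On the Complexity of Markov Decision Processes with a Fixed History-Dependent Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider totally observed finite Markov decision processes in which each vertex either carries a letter or is silent. The payoff is a fixed function $F$ of the word read within a finite horizon. Dynamic programming finds an exactly optimal action at a cost proportional, up to a polynomial factor, to the number $N_F(\ell)$ of inequivalent histories, where $\ell$ bounds the length of the word. We prove a matching conditional lower bound for every $F$ of polynomial precision. Under the non-uniform Exponential Time Hypothesis, assumed at all large lengths, the problem has circuits of polynomial size if and only if $N_F$ is polynomially bounded. Under the strong form of this hypothesis, a superpolynomial factor $N_F$ cannot be replaced by a smaller power of it. Without any hypothesis, if $N_F(\ell)\ge 2^{\ell^\delta}$ for some $\delta>0$ and all large $\ell$, then a polytime algorithm implies PSPACE = BPP.

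## 1 Introduction

### 1.1

We study Markov decision processes (MDP) in which the quality of a policy depends on the whole trajectory. A robot may have to visit places in a prescribed order, or to return without having wound its cable around an obstacle. Such a task mentions only some places. We mark them by letters, leave the other vertices silent, and describe the task by a language or, more generally, by a numerical function of words.

Beauquier, Burago, de Rougemont and Slissenko [BBdRS05, Theorem 4] (see also [BBS95]) treat regular constraints under perfect information. They construct an optimal policy in time polynomial in the horizon, the size of the process and the size of a deterministic automaton for the constraint. The method is to take the product of the process and the automaton. They remark that the standard larger classes of languages lead to hard problems.

How far can their theorem be extended? Regularity is not the boundary. Their third example, which compares the numbers of visits to two places, is not regular, but for a bounded horizon a small automaton handles it. So the question is whether *any* constraint admits an algorithm essentially better than the product construction. Without randomness many do: every context-free constraint can then be handled in polytime [Yan90], though its automata may be exponentially large. We show that for exact optimization in MDP none does, under the hypotheses of subsection 3.1.

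The earlier lower bounds known to us are of two kinds. Some treat the specification as a part of the input and select a hard one [CY95]. Others concern a particular criterion, such as a bound on the accumulated cost [HK15] or the best of several returns [PBC26]. Work on non-Markovian rewards [BBG96], [TGS+06] minimizes the product, but does not show that an algorithm must pay for its size. Classifications of individual languages exist for context-free reachability in ordinary graphs [KD23]. Our bound holds for each criterion separately, and in this respect resembles Marx's theorem on treewidth [Mar10].

### 1.2

In section 2 we define the *width* of a criterion, which counts inequivalent histories, and give the upper bound.

Section 3 contains the lower bounds for criteria of polynomial precision. Theorem 1 is one randomized reduction from circuit satisfiability that works for all criteria of sufficient width at once, and never evaluates the criterion. Theorem 2 derives the conditional optimality of dynamic programming. Theorem 3 gives the consequence for PSPACE when the width is at least $2^{\ell^\delta}$.

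In section 4 we return to languages. Under the weaker of our hypotheses, optimal policies can be found in randomized polytime exactly when the automata needed for the product can be built in randomized polytime. For the word problem of a finitely generated group this happens exactly when the group is virtually nilpotent.

Several tools are borrowed. The simulation of $(\max,+,-)$-programs by MDP is from [BKN+19], which adapts [AKM19]. Random evaluation as a test of equivalence is from [BCW80]. Extraction of digits by piecewise linear maps is familiar from [SS95], and we use hashing as in [VV86]. The new point is that a small process can compute a binary name of the class of its own history, whatever the criterion is, and can then run Boolean computations on these names.

## 2 Main Notions

### 2.1 Labelled Graphs and Criteria.

Fix an ordered alphabet $\Sigma=\{a_1,\dots,a_q\}$. The empty word is $\varepsilon$, and logarithms are binary. A *labelled MDP-graph* $G$ consists of:

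- finite sets $V$ of vertices and $A$ of actions, and a starting vertex $s$;
- rational probabilities $\rho(x,y,\alpha)$ of moving from $x$ to $y$ under the action $\alpha$;
- a labelling $lab:V\to\Sigma\cup\{\varepsilon\}$. A vertex labelled by $\varepsilon$ is *silent*.

The label of a path is the concatenation of the labels of its vertices. A policy $\sigma$ sees the whole path traversed so far.

A *criterion* is a function $F:\Sigma^*\to\mathbb Q$. The quality $R_k^F(\sigma)$ is the expectation of $F$ on the label of the path after $k$ steps. This is the general criterion of [BBdRS05, 2.4], written in terms of labels.

An *instance* is a triple $(G,k,\ell)$, with $k,\ell\ge1$ in unary, such that every path of $k$ steps from $s$ has a label of length at most $\ell$. One can always take $\ell=k+1$. We denote the bit size of the instance by $m$. For a fixed $F$, the problem $\mathrm{Opt}(F)$ is:

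*Given* an instance, *to find* the first action of some policy maximizing $R^F_k$.

We say that $F$ has *precision $b$ at length $\ell$* if an increasing affine map sends its values on $\Sigma^{\le\ell}$ into $\{0,1,\dots,2^b\}$. Such a map does not change optimal policies, and once $\ell$ is fixed we assume that it has been applied. The precision is *polynomial* if $b$ can be taken polynomial in $\ell$. The indicator of any language has precision 0. We do not assume that $F$ is computable.

### 2.2 Width of a Criterion.

Fix $\ell$. The *residual* of a word $u\in\Sigma^{\le\ell}$ is the function

$$F_u(v)=F(uv),\qquad |v|\le \ell-|u|.$$

Words $u,u'$ of equal length are *equivalent*, $u\sim u'$, if $F_{u'}=\kappa F_u+\eta$ for some constants $\kappa>0$ and $\eta$. A word is *live* if its residual is not constant, and *trivial* otherwise. The following facts are immediate:

- if $u\sim u'$ and $|u|<\ell$, then $ua\sim u'a$ for every letter $a$;
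- every prefix of a live word is live;
- trivial words of equal length are equivalent, and all words of length $\ell$ are trivial.

The *width* $N_F(\ell)$ is the maximum over $j$ of the number of classes of live words of length $j$. For a sum of rewards attached to letters, discounted or not, the width is at most 1.

Let $F$ be the indicator of a language $L$. Then equivalent live words have equal residuals. Let $A_L(\ell)$ be the least number of states of a deterministic automaton that agrees with $L$ on $\Sigma^{\le\ell}$, that is, the *automaticity* of $L$ [SB96]. We have

$$N_F(\ell)\le A_L(\ell)\le(\ell+1)(N_F(\ell)+2).$$

Indeed, words of equal length with different residuals must lead to different states. Conversely, the pairs (length, residual) can serve as states.

### 2.3 Dynamic Programming over Classes.

As $F$ is arbitrary, we first measure complexity by the size of Boolean circuits, with one circuit for each pair $(\ell,m)$. The following is the usual product construction.

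**Proposition 1** *If $F$ has polynomial precision, then $\mathrm{Opt}(F)$ has circuits of size $(N_F(\ell)+1)\,m^{O(1)}$.*

**Proof.** Let $U_i(x,u)$ be the best expected payoff when the process is at $x$, the word read so far is $u$, and $i$ steps remain. Letters after the $\ell$th are ignored. Then $U_0(x,u)=F(u)$ and

$$U_i(x,u)=\max_{\alpha}\sum_y\rho(x,y,\alpha)\,U_{i-1}(y,u\,lab(y)).$$

Choose a representative in every class. For each representative $u$, wire $F(u)$ into the circuit. If $|u|<\ell$, also wire in, for each letter $a$, the representative $u'$ of $ua$ and rationals $\kappa>0,\eta$ of polynomial length with $F_{ua}=\kappa F_{u'}+\eta$.

Since $U_i(y,ua)=\kappa U_i(y,u')+\eta$, it suffices to run the recurrence on representatives. There are at most $(\ell+1)(N_F(\ell)+1)$ of them. All the values are rationals of length $m^{O(1)}$. □

### 2.4 Elementary Graphs.

The lower bounds use a special case of the simple graphs of [BBdRS05]. An *elementary graph* has the actions 0 and 1 and a silent absorbing vertex $t$. It is acyclic apart from the loop at $t$. Every other vertex is of one of three kinds:

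- $\max(x,y)$ is silent, and leads to $x$ under action 1 and to $y$ under action 0;
- $\mathrm{avg}(x,y)$ is silent, and leads to $x$ or $y$ according to a fair coin;
- $a\cdot x$ carries the letter $a$ and leads to $x$.

Let $[x](u)$ be the best expected payoff on arrival at $t$, if the process enters $x$ having read $u$. Backward induction gives

$$[t]=F,\quad [\max(x,y)]=\max([x],[y]),\quad [\mathrm{avg}(x,y)]=\tfrac12([x]+[y]),\quad [a\cdot x](u)=[x](ua).$$

The *depth* of a vertex is the greatest number of letters on a path starting at it.

An instance is *clean* if its graph is elementary, $k=|V|$, and its optimal first action is unique. In such an instance every path reaches $t$ within the horizon.

## 3 Lower Bounds for an Arbitrary Criterion

### 3.1 Hardness of the First Action.

**Theorem 1** *There is a randomized polytime algorithm that, given a Boolean circuit $C$ with $n$ inputs and numbers $\ell,b$ in unary, outputs an instance $(G,k,\ell)$ with the following property. Let $F$ be any criterion of precision $b$ at length $\ell$ with $N_F(\ell)\ge2^{n+2}$. Then the instance is clean, and*

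- *if $C$ is unsatisfiable, the optimal first action is 0;*
- *if $C$ is satisfiable, it is 1 with probability at least $2/3$.*

For $0<c<1$ consider the following statement.

**Hypothesis H($c$).** *There is a polynomial $p$ such that, for all large $n$, no circuit of size less than $2^{cn}$ decides the satisfiability of circuits with $n$ inputs and at most $p(n)$ gates.*

Take the Exponential Time Hypothesis and its strong form [IP01] for circuits and at all large lengths. The first implies H($c$) for some $c>0$. The second implies H($c$) for every $c<1$. We ask for all large lengths because the width may be superpolynomial only along a sparse sequence.

**Theorem 2** *Assume H($c$), and let $0\le c'<c$. Let $F$ have polynomial precision. If $\mathrm{Opt}(F)$, even restricted to clean instances, has circuits of size $(N_F(\ell)+1)^{c'}m^{O(1)}$, then $N_F$ is polynomially bounded.*

Together with Proposition 1, the case $c'=0$ characterizes the criteria of polynomial precision that have polynomial circuits. If H($c$) holds for all $c<1$, then for all the remaining ones the exponent 1 in Proposition 1 is optimal.

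The next theorem needs no hypothesis. Randomized algorithms are always understood to have bounded error.

**Theorem 3** *Let $F$ have polynomial precision, and let $N_F(\ell)\ge2^{\ell^\delta}$ for some $\delta>0$ and all large $\ell$. If $\mathrm{Opt}(F)$ has a randomized polytime algorithm, then PSPACE = BPP. If it has circuits of polynomial size, then PSPACE ⊆ P/poly.*

**Example.** Let $\Sigma=\{0,1\}$, and let $X(w)=\sum_i w_i2^{-i}$ be the discounted reward. Put $F(w)=U(X(w))$, where the utility $U$ is a rational polynomial of degree $D\ge2$. The precision is $O(\ell)$.

For $|u|=\ell-D$, the residual of $u$ evaluates $y\mapsto U(X(u)+y)$ at $2^D>D$ points. So $u$ is live, and $u\sim u'$ implies the polynomial identity $U(X(u')+y)=\kappa U(X(u)+y)+\eta$. Its two leading coefficients give $\kappa=1$ and $u=u'$. Hence $N_F(\ell)\ge2^{\ell-D}$, and the theorems apply to every nonlinear rational polynomial utility.

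**Remark.** Exact optimality is essential. In this example, to approximate $F$ within $\eta$ one needs only the first $O(\log(1/\eta))$ letters. So additive approximation takes time polynomial in $m$ and $1/\eta$. We leave open which criteria admit such approximations, and what happens if silent vertices are forbidden.

The theorems are proved in subsections 3.5–3.7, after three lemmas.

### 3.2 Subtraction.

Values of vertices can be averaged and maximized, but not subtracted. We therefore represent a function by a pair of vertices.

A *program* over an elementary graph is a sequence of functions $f_1,\dots,f_p:\Sigma^*\to\mathbb Q$. Each is either an *input* $[x]-[y]$, where $x,y$ are vertices, or is obtained from earlier functions by one of the operations

$$-f,\qquad f+f',\qquad \max(f,f'),\qquad f^a:u\mapsto f(ua).$$

The depth of an input is the larger of the depths of $x$ and $y$. The *shift* $f^a$ adds 1 to the depth, and the other operations take the largest depth of their arguments. Programs can also use the zero function $[t]-[t]$, the minimum, and multiplication by $2^i$ (by $i$ additions).

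**Lemma 1** *Given a program of length $p$, one can add $O(p^2)$ vertices to the graph, in polytime and independently of $F$, so that $f_i=2^i([x_i]-[y_i])$ for some vertices $x_i,y_i$ whose depths do not exceed that of $f_i$.*

**Proof.** Replacing a pair $(x,y)$ by $(\mathrm{avg}(x,t),\mathrm{avg}(y,t))$ halves $[x]-[y]$. This handles inputs. It also allows us to assume, after adding $O(i)$ vertices, that the arguments of the $i$th operation are

$$f=2^{i-1}([x]-[y]),\qquad f'=2^{i-1}([x']-[y']).$$

For $-f$ we halve the pair $(y,x)$. For $f^a$ we halve $(a\cdot x,a\cdot y)$. For $f+f'$ we take $(\mathrm{avg}(x,x'),\mathrm{avg}(y,y'))$. For $\max(f,f')$ we take

$$x_i=\max\bigl(\mathrm{avg}(x,y'),\mathrm{avg}(x',y)\bigr),\qquad y_i=\mathrm{avg}(y,y').$$

The last choice is correct because

$$\max([x]-[y],[x']-[y'])=\max([x]+[y'],[x']+[y])-([y]+[y']).$$

Only a shift creates labelled vertices, so the depths are as claimed. □

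### 3.3 Names of Classes.

Fix $\ell$ and $b$, and let $F$ have precision $b$ at length $\ell$. Put

$$e=q\ell,\quad r=\lceil\log(12\,e\,\ell\, q^{2\ell})\rceil,\quad K=2^{e+b},\quad Q=2^{re}K,\quad B=2\log Q+1.$$

**Three graphs that write a continuation.** Take $e$ silent branching vertices $x_{d,i}$, where $1\le d\le\ell$ and $1\le i\le q$. Put $W_0=t$ and $W_d=x_{d,1}$. The first successor of $x_{d,i}$ is $a_i\cdot W_{d-1}$. The second is $x_{d,i+1}$, or $t$ if $i=q$. Every word of length at most $d$ labels exactly one path from $W_d$ to $t$.

We use three copies of this graph, sharing $t$:

- in the first, the branchings are max-vertices, and the copy of $W_d$ is called $M_d$;
- in the second, they are fair coins, and the copy of $W_d$ is called $E_d$;
- in the third, they go to their first successors with probabilities $z_1,\dots,z_e$, and the copy of $W_d$ is called $Z_d$.

The $z_i$ are chosen independently and uniformly from the multiples of $2^{-r}$ in $[0,1)$.

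Each biased coin is realized by a chain of $r$ fair coins. The $h$th coin exits the chain with probability $1/2$. It exits to the first successor if the $h$th binary digit of $z_i$ is 1, and to the second otherwise. The end of the chain leads to the second successor. Thus the whole graph is elementary.

Define

$$\varphi_j=[M_{\ell-j}]-[Z_{\ell-j}],\qquad \psi_j=2^e\bigl([M_{\ell-j}]-[E_{\ell-j}]\bigr).$$

Both have depth $\ell-j$. We use them only on words $u$ of length $j$, and then omit the subscript.

Let $g_u(v)=\max F_u-F_u(v)$, an integer between 0 and $2^b$. Let $P_v(z)$ be the probability that $Z_{\ell-j}$ writes $v$. It is a product of at most $e$ factors of the form $z_i$ or $1-z_i$. We have

$$\varphi(u)=\sum_vP_v(z)\,g_u(v),\qquad \psi(u)=\sum_v2^eP_v(\tfrac12,\dots,\tfrac12)\,g_u(v).\tag{1}$$

The coefficients in the second sum are positive integers with sum $2^e$. Consequently:

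- $\psi(u)$ is an integer, and it is zero exactly when $u$ is trivial;
- $\varphi(u)$ is a multiple of $2^{-re}$;
- $0\le\varphi(u)\le\psi(u)\le K$.

The name of a live word will consist of the digits of $\theta(u)=\varphi(u)/\psi(u)$. Programs cannot divide and are given no nonzero constants, so $\psi(u)$ will play the role of the digit 1.

**Digits.** For each $j$ consider the program

$$\omega_0=\varphi_j,\qquad \chi_i=\min\bigl(\psi_j,\max(0,\,Q(2\omega_{i-1}-\psi_j))\bigr),\qquad \omega_i=2\omega_{i-1}-\chi_i,\tag{2}$$

where $1\le i\le B$. Evaluate it on a word of length $j$. We claim that each $\omega_i$ is a multiple of $2^{-re}$ in $[0,\psi]$, and each $\chi_i$ is 0 or $\psi$.

Indeed, if $2\omega_{i-1}\le\psi$, then $\chi_i=0$. Otherwise $Q(2\omega_{i-1}-\psi)\ge K\ge\psi$, so $\chi_i=\psi$. In both cases the claim for $\omega_i$ follows from that for $\omega_{i-1}$.

For a live word $u$, equations (2) give

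$$\theta(u)=\sum_{i=1}^B2^{-i}\frac{\chi_i(u)}{\psi(u)}+2^{-B}\frac{\omega_B(u)}{\psi(u)}.\tag{3}$$

Its *name* is the bit string

$$\nu(u)=\bigl(1,\ \chi_1(u)/\psi(u),\dots,\chi_B(u)/\psi(u)\bigr).$$

The name of a trivial word is the zero string. Call $z$ *good* if any two words of equal length at most $\ell$ have equal names exactly when they are equivalent.

**Lemma 2** *The vector $z$ is good with probability at least $11/12$.*

**Proof.** The first bit separates trivial words from live ones, so let $u,u'$ be live and of equal length.

If $u\sim u'$, then $g_{u'}=\kappa g_u$ with $\kappa>0$. All quantities in (1) and (2) are multiplied by $\kappa$, and the names coincide.

If $u\not\sim u'$, then the functions $g_u/\psi(u)$ and $g_{u'}/\psi(u')$ differ at some word $v_0$. Since $\psi$ does not depend on $z$, the difference

$$\theta(u)-\theta(u')=\sum_vP_v(z)\left(\frac{g_u(v)}{\psi(u)}-\frac{g_{u'}(v)}{\psi(u')}\right)$$

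is a polynomial in $z$ of degree at most $e$. It is nonzero at a point of $\{0,1\}^e$ that directs the coins along $v_0$.

A nonzero polynomial of degree at most $e$ vanishes at a uniform point of $S^e$ with probability at most $e/|S|$ [Sch80]. There are at most $\ell q^{2\ell}$ pairs $u,u'$. So with probability at least $11/12$ none of these differences vanishes.

In that case $\theta(u)$ and $\theta(u')$ are distinct fractions with denominators at most $Q$. They differ by at least $Q^{-2}>2^{-B}$. By (3) their names differ. □

### 3.4 Boolean Recursions.

A *recursion* is a list of Boolean circuits $\Phi_0,\dots,\Phi_{\ell-1}$. It assigns to each $u\in\Sigma^{\le\ell}$ a bit string $\mu(u)$ of a fixed length. For trivial $u$ this is the zero string. For live $u$,

$$\mu(u)=\Phi_{|u|}\bigl(\nu(u),\mu(ua_1),\dots,\mu(ua_q)\bigr).$$

**Lemma 3** *Given $\ell,b$ in unary, a vector $z$, a recursion, a word $w\in\Sigma^{\le\ell}$ and an index $i$, one can construct in polytime an instance $(G,k,\ell)$ with the following property. For every $F$ of precision $b$ at length $\ell$ for which $\varepsilon$ is live, the instance is clean and its optimal first action is the bit $\mu_i(w)$.*

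**Proof.** Say that a function $f$ *carries* a bit $\beta(u)$ at level $j$ if $f(u)=\psi(u)\beta(u)$ for all $u\in\Sigma^j$. On trivial words this only says that $f$ vanishes. By downward induction on $j$ we build a program whose functions of depth at most $\ell-j$ include carriers of all the bits of $\mu$ at level $j$.

At level $\ell$ the zero function suffices. Let $j<\ell$. The bits of $\nu$ are carried by $\psi_j$ and the functions $\chi_i$ of (2).

Suppose $f$ carries $\mu_h$ at level $j+1$. Then

$$\min(\psi_j,\,Kf^a)$$

carries $u\mapsto\mu_h(ua)$ at level $j$. Indeed, if $\mu_h(ua)=0$, then $f(ua)=0$. If $\mu_h(ua)=1$, then $ua$ is live, so $Kf(ua)\ge K\ge\psi(u)$.

Thus all inputs of $\Phi_j$ are carried at level $j$. We simulate negation by $\psi_j-f$ and disjunction by $\max(f,f')$, and obtain carriers of its outputs. Each level adds polynomially many instructions and reuses those of the next level. So the whole program has polynomial length.

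Let $f$ carry $\mu_i$ at level $|w|$. By $|w|$ shifts we obtain $f^w:u\mapsto f(uw)$. The function

$$f^*=2\min(\psi_0,Kf^w)-\psi_0$$

has depth at most $\ell$. Its value at $\varepsilon$ is $\psi(\varepsilon)>0$ if $\mu_i(w)=1$, and $-\psi(\varepsilon)$ otherwise.

Lemma 1 gives vertices $x,y$ of depth at most $\ell$ such that $[x]-[y]$ is a positive multiple of $f^*$. Take $s=\max(x,y)$ and $k=|V|$. The first actions 1 and 0 are worth $[x](\varepsilon)$ and $[y](\varepsilon)$ respectively. □

### 3.5 Proof of theorem 1.

Choose $z$ at random. Independently choose a uniformly random affine map $h:\{0,1\}^{B+1}\to\{0,1\}^n$ over the field with two elements. Apply Lemma 3, with $w=\varepsilon$, to the one-bit recursion

$$\mu(u)=C(h(\nu(u)))\ \vee\ \bigvee_{a\in\Sigma}\mu(ua).$$

Live words exist and their prefixes are live. So $\varepsilon$ is live, and $\mu(\varepsilon)=1$ exactly when $C(h(\nu(u)))=1$ for some live $u$. This settles the unsatisfiable case.

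Let $C$ have a satisfying assignment, and let $z$ be good. There are $2^{n+2}$ live words with distinct names. The images of these names under $h$ are uniform and pairwise independent. The number of images equal to the satisfying assignment has expectation 4 and variance at most 4. By Chebyshev's inequality it is zero with probability at most $1/4$.

The total probability of failure is at most $1/12+1/4=1/3$. □

### 3.6 Proof of theorem 2.

Take $\ell$ with $N_F(\ell)\ge8$ and put $n=\lfloor\log N_F(\ell)\rfloor-2$. Then $n=O(\ell)$ and

$$2^{n+2}\le N_F(\ell)<2^{n+3}.$$

Theorem 1 turns a circuit with $n$ inputs and at most $p(n)$ gates into a clean instance of size $\ell^{O(1)}$.

Repeat the reduction $n^{O(1)}$ times and take the disjunction of the optimal actions. The probability of error becomes smaller than the reciprocal of the number of possible input circuits. So one choice of the random bits is correct for all of them, as in [Adl78].

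This decides satisfiability by a circuit of size $2^{c'n}\ell^{O(1)}$. By H($c$), either $n$ is below a fixed constant or $2^{(c-c')n}\le\ell^{O(1)}$. In both cases $N_F(\ell)\le\ell^{O(1)}$. □

### 3.7 Proof of theorem 3.

To evaluate alternating quantifiers, a recursion has to know where its word lies in the tree of histories. The name does not tell this directly. We use the supposed algorithm to decode names, and put the decoder inside a new graph.

We treat the randomized case. Call a function *available* if a randomized polytime procedure builds a circuit for it, with arbitrarily small constant probability of failure. For the non-uniform case, read "available" as "having circuits of polynomial size".

By amplifying and then fixing the random bits, we see that $\mathrm{Opt}(F)$ on clean instances is available. The growth assumption lets us apply Theorem 1 with $\ell$ polynomial in the number of inputs. So circuit satisfiability is in BPP, and is available too.

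Consider a closed prenex Boolean formula with variables $x_1,\dots,x_n$ and matrix $C$. Choose $\ell=n^{O(1)}$ with $N_F(\ell)\ge2^n$. Choose $z$ at random and suppose it is good. Composing the construction of Lemma 3 with a circuit for $\mathrm{Opt}(F)$ gives the following.

**Claim.** *If the circuits of a recursion are available, then so is the function $w\mapsto\mu(w)$.*

We apply the claim three times. Each application increases the sizes polynomially.

**Decoding names.** The recursion $\mu(u)=\nu(u)$ shows that $\nu$ is available. Call a word *canonical* if it is live and lexicographically least in its class. By subsection 2.2, prefixes of canonical words are canonical.

Given a length and a name, we can find the least word with this length and name, letter by letter, by satisfiability queries about the circuit for $\nu$. This decoder is therefore available, and so is the property of being canonical. From now on a recursion, at a canonical word $u$, may use $u$ itself and may test which of the words $ua$ are canonical. Its values at other words will not matter.

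**Numbering canonical words.** For a canonical $u$ and $|u|\le j<\ell$, let $n_j(u)$ be the number of canonical words of length $j$ with prefix $u$. It equals 1 if $|u|=j$. Otherwise it is the sum of $n_j(ua)$ over the canonical words $ua$. One recursion computes all these numbers, so they are available.

Choose $j$ with $n_j(\varepsilon)\ge2^n$, and number the canonical words of length $j$ lexicographically, starting from 0. The numbers of those that extend a canonical $u$ form an interval of length $n_j(u)$. Its left end is the sum of $n_j(u'a)$ over the canonical words $u'a$ such that $u'$ is a proper prefix of $u$ and $a$ precedes the next letter of $u$.

Let $I(u)$ be the intersection of this interval with $[0,2^n)$. The function $I$ is available.

**Evaluating the formula.** Identify the integers of $[0,2^n)$ with assignments, taking $x_1$ as the most significant bit. A dyadic interval corresponds to an assignment of some initial variables. Its *truth value* is that of the remaining quantified formula.

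For canonical $u$ with $|u|\le j$, let $\mu(u)$ be the list of maximal dyadic subintervals of $I(u)$ together with their truth values. The list has at most $2n$ entries.

These lists are computed by a recursion. If $|u|=j$, then $I(u)$ is empty or consists of one assignment, on which we evaluate $C$. If $|u|<j$, we concatenate the lists of the canonical words $ua$. While the list contains the two halves of a dyadic interval, we replace them by that interval and combine their values according to the corresponding quantifier.

When this stops, only maximal dyadic intervals remain. Indeed, if a dyadic interval were still divided into several pieces, the sibling of a smallest piece would also be a piece.

By the claim we can compute $\mu(\varepsilon)$. It consists of the interval $[0,2^n)$ and the truth value of the given formula. Since the evaluation of such formulas is PSPACE-complete, the theorem follows. □

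## 4 Constraints Given by a Language

### 4.1 Limits of the Product Construction.

Let $L\subseteq\Sigma^*$, and let a target set $T\subseteq V$ be given with the graph. Following [BBdRS05], let $R_k^L(\sigma)$ be the probability that some initial part of the trajectory, of at most $k$ steps, ends in $T$ and has its label in $L$. For an elementary graph with $T=\{t\}$ and $k=|V|$, this is $R^F_k(\sigma)$ for the indicator $F$ of $L$.

An *FT-policy* depends only on the time and on the state of a finite automaton reading the trajectory.

**Theorem 4** *Assume H($c$) for some $c>0$. For every language $L$ the following are equivalent, the horizon being unary and silent vertices being allowed.*

*(i) The first action of an $R^L_k$-maximum policy can be found in randomized polytime.*

*(ii) A deterministic automaton that agrees with $L$ on $\Sigma^{\le\ell}$ can be built in randomized time $\ell^{O(1)}$.*

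*(iii) An $R^L_k$-maximum FT-policy can be constructed in randomized polytime.*

**Proof.** Assume (ii). Build the automaton for $\ell=k+1$, and let it read vertices through their labels, ignoring the silent ones. The theorem of [BBdRS05] recalled in subsection 1.1 gives an optimal FT-policy in polytime. This proves (iii), which clearly implies (i).

Assume (i), and let $F$ be the indicator of $L$. Fixing random bits gives polynomial circuits for clean instances. By Theorem 2, $N_F$ is polynomially bounded. It remains to construct the automaton.

If $L$ is empty or equals $\Sigma^*$, there is nothing to do. Otherwise fix $w_1\in L$ and $w_0\notin L$. We may suppose $\ell\ge|w_0|,|w_1|$, so that $\varepsilon$ is live. Choose $z$ at random. By Lemma 3, the algorithm of (i) computes names of words.

It also tests whether $u\in L$. Let action 1 write $u$ and go to $t$, and let action 0 write $w_0$ or $w_1$ according to a fair coin and go to $t$. The two actions are worth $F(u)$ and $1/2$.

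For good $z$, words of equal length have equal residuals exactly when they have equal pairs $(\nu(u),F(u))$. Starting from $\varepsilon$, extend the retained words by every letter, and retain one word for each pair at each length. This builds the automaton of subsection 2.2, with at most $N_F(\ell)+2$ states per length. It takes polynomially many calls to the amplified algorithm of (i). □

### 4.2 Word Problems of Groups.

Let $\Gamma$ be a group with a finite symmetric generating set $\Sigma$. Let $L$ be the set of words equal to the identity. For a fundamental group, this constraint asks that a loop be contractible, as for the robot with a cable.

**Corollary 1** *Assume H($c$) for some $c>0$. For a unary horizon, with silent vertices allowed, an $R_k^L$-maximum first action can be found in polytime if and only if $\Gamma$ has a nilpotent subgroup of finite index.*

**Proof.** Let $\gamma(d)$ be the number of elements of length at most $d$, and put $\ell=2d$. Shortest words for distinct elements of length $j\le d$ have nonempty, pairwise disjoint sets of accepted continuations. So their residuals are distinct, and at most one of them is constant. Hence

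$$\gamma(d)\le(d+1)(N_F(2d)+1).$$

By Theorem 2, a polytime algorithm forces $\gamma$ to be polynomially bounded. A finitely generated group of polynomial growth has a nilpotent subgroup of finite index [Gro81].

Conversely, a finitely generated group with such a subgroup has polynomial growth [Wol68] and a faithful representation by integer matrices [Swa67]. So the ball of radius $\ell$ in its Cayley graph can be built in deterministic polytime. With one rejecting state added, it is the automaton required in (ii), and the product construction applies. □
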